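# Iterated sharpening with Matérn kernels removes design sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi, Hall and Rousson (2000) proposed pushing each design point of a regression problem away from the kernel-weighted mean of its neighbours, and found numerically that this helps where the design is sparse. We determine what the step achieves when it is repeated. Suppose that the design lies in a $p$-dimensional cube and is reflected in its faces, that the step is suitably damped, that the kernel is a Matérn kernel of integer order greater than $p/2$, and that the bandwidth $h$ is small with $nh^p\ge C\log(1/h)$. Then the iterates converge from almost every starting design, however uneven. In the limit, every ball with centre in the cube and radius $b\in[Cn^{-1/p},1]$ holds of order $nb^p$ points. Local polynomial estimators of any degree are therefore defined everywhere at bandwidths of order $n^{-1/p}$. No design can improve this order, and independent uniform sampling misses it by a logarithmic factor. The result follows from a theorem about a nonconvex problem. For any positive Lipschitz target density, *every* local minimum of the associated maximum mean discrepancy has the same spacing property, and for fixed small $h$ its discrepancy has the optimal order in $n$. The results on iteration concern the design points only, and do not bound the number of steps.

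*AMS subject classifications.* Primary 62G08; secondary 62K05, 65D32.

*Key words and phrases.* Covering radius, data sharpening, design sparsity, local minima, local polynomial methods, maximum mean discrepancy, mean shift, space-filling design.

## 1. Introduction

A kernel regression estimator breaks down when its window contains too few design points. This happens even for a sample of size $n$ from the uniform distribution on a $p$-dimensional cube, whose largest empty ball has radius of order $(n^{-1}\log n)^{1/p}$ [Janson (1987)]. Larger holes occur where the design density vanishes. For a grid the radius is of order $n^{-1/p}$, and a comparison of volumes shows that no design does better.

Choi, Hall and Rousson (2000) suggested an explicit remedy. Their preferred estimator, $\hat g_{\mathrm{LL},1}$, moves each design point away from the local mean of the design, adjusts the responses, and then fits a local linear smoother. They analysed its bias and variance. Its resistance to sparsity, which was the main reason for preferring it, was supported by simulations of the smallest bandwidth at which it can be computed. In this paper we ask how much sparsity the movement of design points is able to remove.

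For a uniform univariate design and the usual polynomial kernels, we confirm that one step helps, and show that any fixed number of steps gains only a constant factor. Our main result is that iteration to convergence achieves the best possible order. We use a Matérn kernel, damp the step, reflect the design in the faces of the cube, and take a small bandwidth $h$ with $nh^p\ge C\log(1/h)$. In every dimension, and from almost every starting design, the points then converge to a configuration with no holes and no large clusters at the scale $n^{-1/p}$. This scale may be far smaller than $h$, and the starting design may leave most of the cube empty.

The iteration is a descent method for a kernel discrepancy, often called the maximum mean discrepancy. This function is not convex, and some of its stationary points are very poor designs. We prove that under the same conditions on kernel and bandwidth it has no poor *local minima*, for any positive Lipschitz target density. When $h$ is small and fixed, every local minimum is within a constant factor of the global one as $n\to\infty$.

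Other treatments of sparse design include ridging [Seifert and Gasser (1996)] and interpolation [Hall and Turlach (1997)]. Earlier work on repeated sharpening in regression alters the responses and keeps the design fixed; see Park, Lee and Ha (2009) and Chen, Braun and Shi (2025). Repulsion normalized by a density estimator is also a particle method for diffusion [Degond and Mustieles (1990)]. Recent analyses of related methods include Carrillo, Esposito, Skrzeczkowski and Wu (2024), Agazzi, Bruno, Pasqualotto and Rigollet (2026) and Balasubramanian (2026). They measure closeness to a continuum limit or target, whereas we need control of every region at the scale of a single spacing.

Minimizing a kernel discrepancy is a standard way to construct designs [Pronzato and Zhigljavsky (2020)]. On spheres, Brauchart, Saff, Sloan and Womersley (2014) obtained the optimal order for *global* minimizers. The covering bounds that Brauchart et al. (2015) deduce from Hilbert-space discrepancies lose a power of $n$. Sloan and Womersley (2009) showed that stationary points of a related energy are global minimizers, assuming that the covering radius is small. Rota Nodari and Serfaty (2015) proved microscopic equidistribution for minimizers of a Coulomb energy. For descent methods, Arbel, Korba, Salim and Gretton (2019) gave conditional convergence results, and Chen, Karvonen, Kanagawa, Briol and Oates (2025) bounded the integration error of stationary points in terms of their discrepancy. We know of no earlier result giving the optimal discrepancy, or the optimal covering radius, for all local minima in general dimension.

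Two limitations should be noted. We do not bound the number of iterations. Also, the limit theorem concerns the explanatory variables alone. Rearranging observed data cannot supply information about the inside of a hole, so the risk bound in Section 4 applies when responses are measured after the design has been sharpened.

## 2. Methodology

### 2.1. *The original step*

Let $X_1,\dots,X_n$ be design points, and put $K_h=h^{-p}K(\cdot/h)$ for a kernel $K$. The step of Choi, Hall and Rousson replaces $X_j$ by

$$
\widetilde X_j=2X_j-\widehat X_j,\qquad 
\widehat X_j=\frac{\sum_iX_iK_h(X_j-X_i)}{\sum_iK_h(X_j-X_i)}. \tag{2.1}
$$

The estimator $\hat g_{\mathrm{LL},1}$ is a local linear fit at the points $\widetilde X_j$, with the same kernel and bandwidth. Whether it is defined depends only on those points.

### 2.2. *The iterated step*

Let the design lie in $\mathcal I=[0,1]^p$, and let $\Gamma$ be the group generated by reflections in the faces of $\mathcal I$. Functions on $\mathcal I$ are extended to $\mathbb R^p$ so as to be invariant under $\Gamma$. The design and its mirror images define the measure

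$$
\mu=n^{-1}\sum_i\sum_{\tau\in\Gamma}\delta_{\tau X_i}.
$$

Let $\pi$ be the density on $\mathcal I$ that we would like the design to have, and let $\gamma>0$ be a damping factor. We iterate the map $T$ that simultaneously replaces each $X_j$ by $X_j+\gamma S_j$, where

$$
S_j=\frac1{\hat f_j}\int (X_j-y)K_h(X_j-y)\,(\mu-\pi)(dy),\qquad \hat f_j=(K_h*\mu)(X_j). \tag{2.2}
$$

The principal case is $\pi\equiv1$. For symmetric $K$ the term in $\pi$ then vanishes and $S_j=X_j-\widehat X_j$. Thus $T$ is the step (2.1), damped and with mirror images included.

Fix an integer $s>1+p/2$. Except in Sections 3 and 5.7, $K$ and $G$ are the Matérn densities with Fourier transforms $(1+|\xi|^2)^{-(s-1)}$ and $(1+|\xi|^2)^{-s}$, respectively. For odd $p$, the least admissible $s$ gives $K(x)\propto e^{-|x|}$.

### 2.3. *Discrepancy and stable designs*

Differentiating the Fourier transform of $K$ gives $xK(x)=-\kappa\nabla G(x)$, where $\kappa=2(s-1)$. Thus $G$ is a "shadow" of $K$ in the sense of Cheng (1995). Define $\phi=G_h*(\mu-\pi)$. Then

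$$
(1-h^2\Delta)^s\phi=\mu-\pi,\qquad S_j=-\kappa h^2\,\nabla\phi(X_j)/\hat f_j. \tag{2.3}
$$

Write $H^k$ for the $L^2$ Sobolev space of order $k$, and $\nabla^k\psi$ for the array of all $k$th derivatives of $\psi$. Equip the invariant functions in $H^s_{\rm loc}$ with the norm

$$
\|\psi\|^2=\sum_{k=0}^s\binom sk h^{2k}\int_{\mathcal I}|\nabla^k\psi|^2 .
$$

This space has reproducing kernel $\sum_\tau G_h(x-\tau y)$. The maximum mean discrepancy of the design is

$$
D=\sup_{\|\psi\|\le1}\Big|\,n^{-1}\sum_i\psi(X_i)-\int_{\mathcal I}\psi\pi\,\Big|=\|\phi\|.
$$

The energy $E=\frac12D^2$ is a $C^2$ function on $(\mathbb R^p)^n$, invariant under $\Gamma$ in each argument. Its gradient with respect to $X_j$ is $n^{-1}\nabla\phi(X_j)$. Its second derivative in the direction $(a_1,\dots,a_n)$ is

$$
n^{-1}\sum_j a_j^T\nabla^2\phi(X_j)a_j+n^{-2}\sup_{\|\psi\|\le1}\Big\{\sum_j a_j\cdot\nabla\psi(X_j)\Big\}^2. \tag{2.4}
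$$

Call a design *stable* if $\nabla E=0$ and (2.4) is nonnegative in every direction. Every local minimizer of $D$ is stable.

## 3. Performance with conventional kernels

In this section $p=1$, and $K(u)$ is proportional to $(1-u^2)^k$ on $(-1,1)$ and zero elsewhere, for an integer $k\ge0$. The uniform, Epanechnikov, biweight and triweight kernels are of this form. Put

$$
J(t)=\sup_{v\ge0}\int_0^1\big[1-\exp\{vK(u)(t-u)\}\big]\,du,\qquad \theta=\inf_{0\le t\le1}\{t+J(t)\}.
$$

**Proposition 3.1.** *Let the $X_i$ be independent and uniform, with constant density $f$, on a bounded interval containing $\mathcal I$ in its interior. Let $h=\alpha(\log n)/(nf)$. Then $0<\theta\le\frac12$, and the probability that $\hat g_{\mathrm{LL},1}$ is defined throughout $\mathcal I$ tends to $1$ if $\alpha>1/(2+2\theta)$. If $l\ge0$ is fixed and $\alpha<1/(2+2l)$, then with probability tending to $1$ some window centred in $\mathcal I$ is empty after $l$ applications of (2.1).*

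The case $l=0$ shows that the Nadaraya–Watson estimator needs $\alpha\ge\frac12$. Hence there is a range of bandwidths in which the sharpened linear fit exists and the unsharpened constant fit does not. The logarithm, however, survives any fixed number of steps.

With these kernels, repetition need not help. Take the biweight kernel, $\pi\equiv1$ and $n=MN$. Put $N$ points at each of the sites $(k-\frac12)/M$, $1\le k\le M$, and choose $h$ so that $1/(Mh)=(3/5)^{1/2}$. By symmetry this design is stationary for the pair energy whose potential satisfies $G'(u)=-u(1-u^2)_+^2$. Only equal and adjacent sites interact, with $G''=-1$ and $G''=4/5$, respectively.

Let $\bar a_k$ be the mean displacement at site $k$, and let $a_j'$ be the deviation of $a_j$ from its site mean. The second derivative of the energy is a positive multiple of

$$
\tfrac35N\sum_j(a_j')^2+\tfrac45N^2\Big\{2\bar a_1^2+2\bar a_M^2+\sum_{k<M}(\bar a_k-\bar a_{k+1})^2\Big\}.
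$$

This form is positive definite. For small $\gamma$, an open set of designs is therefore attracted to a design with only $M$ distinct points, however large $n$ is. The next section shows that Matérn kernels admit no such traps.

## 4. Theoretical properties

Assume that $s>1+p/2$ is an integer, that $K$ and $G$ are as in Section 2.2, and that $\pi$ is a strictly positive, Lipschitz probability density on $\mathcal I$. Call these conditions (C$_1$).

For the iteration, assume in addition that the extension of $\pi$ is real analytic, that $h\le1$, and that

$$
0<\gamma\le c_0/\Lambda,\qquad \Lambda=\log(2n)+nh^{p+1}\operatorname{Lip}(\pi),
$$

where $c_0=c_0(p,s)$ is sufficiently small. Call these conditions (C$_2$). When $\pi\equiv1$ they ask only that $h\le 1$ and $\gamma\le c_0/\log(2n)$.

Put $\lambda=nh^p$ and $\zeta=\sup|\phi|$. Let $N(A)$ be the number of design points in $A$, let $|A|$ be the Lebesgue measure of $A$, and let $B(x,b)$ be the ball with centre $x$ and radius $b$.

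**Theorem 4.1.** *Assume (C$_1$). There are positive constants $h_0$, $C_0$ and $C$, depending only on $p$, $s$ and $\pi$, such that if*

$$
h\le h_0,\qquad nh^p\ge C_0\log(1/h), \tag{4.1}
$$

*then every stable design has the following properties.*

(i) *For all $x\in\mathcal I$ and $Cn^{-1/p}\le b\le1$,*

$$
C^{-1}nb^p\le N\{B(x,b)\}\le Cnb^p .
$$

(ii) *We have $\zeta\le\min\{\frac12\inf\pi,\;Ch^{-1}\lambda^{-(2s-1)/p}\}$, and for every Borel set $A\subseteq\mathcal I$,*

$$
\Big|\frac{N(A)}n-\int_A\pi\Big|\le\zeta|A|+C\,\big|\{x:\operatorname{dist}(x,\partial A)\le n^{-1/p}\}\big| .
$$

*Moreover, $\zeta\to0$ along any sequence of stable designs with $h\to0$ and $\lambda/\log(1/h)\to\infty$.*

(iii) *We have $D\le\zeta+C\lambda^{-s/p}$, whereas every $n$-point design has $D\ge C^{-1}\lambda^{-s/p}$.*

**Theorem 4.2.** *Assume (C$_1$) and (C$_2$). For every starting design in $\mathcal I^n$, the iterates of $T$ remain in $\mathcal I^n$ and converge. For Lebesgue-almost every starting design the limit is stable. Hence, if (4.1) holds and $(X_1,\dots,X_n)$ has any joint density on $\mathcal I^n$, the limit has properties* (i)–(iii) *with probability one.*

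Parts (ii) and (iii) of Theorem 4.1 show that every stable design minimizes $D$ up to a constant factor once $\lambda^{(s-1)/p}\ge1/h$. In particular, for fixed $h\le h_0$ every local minimum has discrepancy of exact order $n^{-s/p}$. An independent sample from $\pi$ has root mean square discrepancy of order $n^{-1/2}$.

Stationarity alone would not suffice, since for $\pi\equiv1$ the clustered design of Section 3 is stationary for the Matérn kernel too. Nor can "almost every" be replaced by "every" in Theorem 4.2, because coincident points never separate.

For the application to regression, let $L$ be a bounded, nonnegative kernel that vanishes outside $B(0,1)$ and is bounded away from zero on $B(0,\frac12)$.

**Corollary 4.1.** *Fix a degree $d$, and take any design satisfying Theorem 4.1*(i)*. There is a constant $C'=C'(C,p,d,L)$ such that, for $C'n^{-1/p}\le b\le1$, the local polynomial estimator $\hat g(x)=\sum_i\ell_i(x)Y_i$ of degree $d$, with kernel $L$ and bandwidth $b$, is defined at every $x\in\mathcal I$ and satisfies*

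$$
\sum_i|\ell_i(x)|\le C',\qquad \sum_i\ell_i(x)^2\le C'(nb^p)^{-1}.
$$

*Suppose responses are observed at these points, with uncorrelated, zero-mean errors of variance at most $\sigma^2$, and the regression mean $g$ lies in a fixed Hölder ball of order $\beta\le d+1$. Then the mean squared error of $\hat g(x)$ is $O\{b^{2\beta}+\sigma^2(nb^p)^{-1}\}$, uniformly on $\mathcal I$.*

The proof of Theorem 4.1 has two stages. Moving one point at a time shows that the design is regular at scale $h$. We then magnify the scale determined by the size of $\nabla\phi$. If a ball at that scale held many points, a few of them could be moved together while leaving their low-order moments unchanged to first order. Such a move makes the second term in (2.4) negligible, so that $\Delta\phi\ge0$ on the limiting design. A Liouville theorem then gives a contradiction. Since the argument uses compactness, the constants are not explicit.

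## 5. Theoretical arguments

Below, $C$ and $c$ are positive constants that may change from line to line. Unless otherwise indicated, they do not depend on $n$, $h$ or the design.

### 5.1. *Preliminaries*

The kernels $G$ and $K$ are multiples of $|x|^\nu\mathcal K_\nu(|x|)$, where $\mathcal K_\nu$ is the modified Bessel function, with $\nu=s-p/2$ and $\nu=s-1-p/2\ge\frac12$, respectively. We have $(r^\nu\mathcal K_\nu)'=-r^\nu\mathcal K_{\nu-1}$, and $\mathcal K_{\nu-1}\le\mathcal K_\nu$ for $\nu\ge\frac12$. Hence $G\in C^2$ and

$$
|\nabla K|\le K\ \text{ a.e.},\qquad|\nabla^2G(x)|\le C(1+|x|)K(x)\le Ce^{-|x|/2}. \tag{5.1}
$$

Also $G\in H^{s+1}$, because $s-1>p/2$, and all derivatives of $G$ decay exponentially outside the unit ball. By Minkowski's inequality, every signed measure $\sigma$ satisfies

$$
\sup_y\|G*\sigma\|_{H^{s+1}(B(y,1))}\le C\sup_y|\sigma|\{B(y,1)\}. \tag{5.2}
$$

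In particular $\phi\in H^{s+1}_{\rm loc}$.

We use two standard facts about a ball $B$. First, $H^s(B)$ embeds compactly in $C^1(\bar B)$. Secondly, by the Bramble–Hilbert lemma, for each $\psi\in H^s(B)$ there is a polynomial $P$ of degree less than $s$ with $\|\psi-P\|_{H^s(B)}\le C_B\|\nabla^s\psi\|_{L^2(B)}$.

The first identity in (2.3), and its gradient, have the weak forms

$$
\sum_{k=0}^s\binom skh^{2k}\int\nabla^k\psi\cdot\nabla^k\phi=\int\psi\,d(\mu-\pi), \tag{5.3}
$$

$$
\sum_{k=0}^s\binom skh^{2k}\int\nabla^kZ\cdot\nabla^k\nabla\phi=-\int\operatorname{div}Z\,d(\mu-\pi). \tag{5.4}
$$

By density and the embedding in $C^1$, these hold for all functions $\psi$ and vector fields $Z$ whose local $H^s$ norms decay exponentially. Integrating (2.3) over a period gives $\int_{\mathcal I}\phi=0$.

### 5.2. *Consequences of stability*

In Sections 5.2–5.5 the design is stable and $h\le\frac13$. By invariance of $E$, any $X_j$ in (2.4) may be replaced by one of its mirror images.

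Sobolev's inequality on a ball of radius $h$ gives $|\nabla\psi|^2\le Ch^{-p-2}\|\psi\|^2$. Moving a single point in (2.4), in each coordinate direction in turn, therefore shows that

$$
\nabla\phi=0\quad\text{and}\quad h^2\Delta\phi\ge-C/\lambda\qquad\text{on }\operatorname{supp}\mu. \tag{5.5}
$$

Moving several points gives much more. Let $N_0$ exceed by one the dimension of the space of polynomials of degree at most $s-2$.

**Lemma 5.1.** *Let $y_1,\dots,y_{N_0}$ be images under $\Gamma$ of design points with distinct indices, all lying in a ball $B$ of radius $r\le1$. Then, for each unit vector $e$,*

$$
\max_j\ e^T\nabla^2\phi(y_j)e\ \ge\ -\frac C{nr^p}\cdot\frac{r^{2s-2}}{h^{2s}} .
$$

*Proof.* Choose real numbers $t_j$ with $\sum t_j^2=1$ and $\sum t_jP(y_j)=0$ for all polynomials $P$ of degree at most $s-2$. The functional $\psi\mapsto\sum t_j\,e\cdot\nabla\psi(y_j)$ then annihilates polynomials of degree less than $s$. The two facts in Section 5.1, rescaled to $B$, bound it by

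$$
Cr^{s-1-p/2}\|\nabla^s\psi\|_{L^2(B)}\le Cr^{s-1-p/2}h^{-s}\|\psi\|.
$$

Now take $a_j=t_je$ for these points in (2.4), and $a_j=0$ for the others. ∎

### 5.3. *Regularity at scale $h$*

Put $w=\pi+\phi$.

**Lemma 5.2.** *If $\lambda\ge\log(1/h)$, then $\sup|w|\le C$ and $h\sup|\nabla\phi|\le C(\lambda^{-1/2}+h)$. If $h\to0$ and $\lambda/\log(1/h)\to\infty$, then $\zeta\to0$.*

*Proof.* Define

$$
M=1+\sup|w|,\qquad \omega=M/\lambda+h^2,\qquad q=\sum_{k=1}^{s+1}h^{2k}|\nabla^k\phi|^2 .
$$

Since $\pi$ is Lipschitz, $G_h*\mu=w+O(h)$. Hence $w\ge-Ch$ and $\mu\{B(x,h)\}\le CMh^p$ for all $x$.

*Step 1: a local bound for $q$.* Fix $x_0$ and let $\chi(x)=\exp\{-\eta(1+|x-x_0|^2/h^2)^{1/2}\}$, where $0<\eta\le1$. Then $h^k|\nabla^k\chi|\le C\eta\chi$ for $1\le k\le s$. Take $Z=h^2\chi\nabla\phi$ in (5.4).

If $\eta$ is a small enough constant, Leibniz's rule shows that the left side is at least $\frac12\int\chi q$. By (5.5), the right side equals

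$$
-h^2\int\chi\,\Delta\phi\,d\mu-h^2\int\chi\,\nabla\phi\cdot\nabla\pi\ \le\ CMh^p/\lambda+\tfrac14\int\chi q+Ch^{p+2}.
$$

It follows, using Sobolev's inequality for the second bound, that

$$
\sup_{x_0}\ h^{-p}\int_{B(x_0,h)}q\le C\omega,\qquad h\sup|\nabla\phi|\le C\omega^{1/2}. \tag{5.6}
$$

*Step 2: a balance of forces.* Let $V$ be a smooth, compactly supported vector field, and take $\psi=V\cdot\nabla\phi$ in (5.3). Then $\int\psi\,d\mu=0$. The term $k=0$ and the term in $\pi$ combine to give

$$
\int w\,V\cdot\nabla\phi=-\tfrac12\int w^2\operatorname{div}V-\int w\,V\cdot\nabla\pi .
$$

For $k\ge1$, the part of $\int\nabla^k\psi\cdot\nabla^k\phi$ in which no derivative falls on $V$ equals $-\frac12\int|\nabla^k\phi|^2\operatorname{div}V$. The other parts are bounded by multiples of $\int|\nabla^jV|\,|\nabla^{k-j+1}\phi|\,|\nabla^k\phi|$, with $1\le j\le k$. Thus

$$
\Big|\tfrac12\int w^2\operatorname{div}V+\int w\,V\cdot\nabla\pi\Big|\le C\sum_{j=1}^sh^{j-1}\int|\nabla^jV|\,q. \tag{5.7}
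$$

Let $\rho$ be the convolution of the uniform density on $[-1,1]^p$ with a smooth, compactly supported density. Put $\rho_t=t^{-p}\rho(\cdot/t)$ and

$$
A_t(x_0)=\int w(x)^2\rho_t(x-x_0)\,dx.
$$

Since $w$ has period 2 in each coordinate, $A_1$ is constant.

The field $V(x)=t^{-1}(x-x_0)\rho_t(x-x_0)$ has divergence $-\partial_t\rho_t(x-x_0)$, is supported in $B(x_0,Ct)$, and satisfies $\int|V|\le C$. For $t\ge h$ it also satisfies $h^{j-1}|\nabla^jV|\le Ct^{-p-1}$. Hence (5.6) and (5.7) give $|\partial_tA_t|\le C(M+\omega/t)$ for $h\le t\le1$. By (5.6) we also have $|w^2-A_h|\le CM\omega^{1/2}$. Therefore

$$
\sup|w^2-A_t|\le C\{Mt+\omega\log(1/h)+M\omega^{1/2}\},\qquad h\le t\le1. \tag{5.8}
$$

Now $\int_{\mathcal I}w=1$, so $w=1$ somewhere. If $\lambda\ge\log(1/h)$, then (5.8) with $t=1$ gives $M^2\le CM^{3/2}$, whence $M\le C$. With (5.6), this proves the first assertion.

*Step 3: passage to the limit.* Let $h\to0$ and $\lambda/\log(1/h)\to\infty$, so that $\omega\log(1/h)\to0$. For fixed $t$ the functions $A_t$ are uniformly bounded and uniformly Lipschitz, and by (5.8) they lie within $Ct+o(1)$ of $w^2$. By the Arzelà–Ascoli theorem and a diagonal argument, every subsequence has a further subsequence along which $w^2$ converges uniformly. Since $w\ge-Ch$, it follows that $w$ converges uniformly along it to a continuous function $w_*\ge0$.

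Passing to the limit in (5.7) for fixed $V$ gives $\nabla(w_*^2/2)=w_*\nabla\pi$. Thus $w_*^2$ is Lipschitz, and $\phi_*=w_*-\pi$ is locally constant on $\{w_*>0\}$.

As $\phi_*$ has mean zero, its maximum is nonnegative, and so $w_*>0$ wherever that maximum is attained. The set of such points is therefore both open and closed. Hence $\phi_*\equiv0$, which proves that $\zeta\to0$. ∎

### 5.4. *Regularity at scale $n^{-1/p}$*

We begin with the Liouville theorem. A sign condition like the one it uses appears in the study of continuum interaction energies by Balagué, Carrillo, Laurent and Raoul (2013). Inequality (5.10) is a standard type of estimate for functions with scattered zeros; see Narcowich, Ward and Wendland (2005).

**Lemma 5.3.** *Let $W$ be a vector field on $\mathbb R^p$ whose $H^s$ norms on unit balls are uniformly bounded. Let $\nu$ be a nonnegative measure whose masses on unit balls are uniformly bounded, and let $a>0$ be a constant. Suppose that*

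$$
\nu-a=-(-\Delta)^{s-1}\operatorname{div}W,\qquad(-\Delta)^sW=\nabla\nu, \tag{5.9}
$$

*and that $W=0$ and $\operatorname{div}W\ge0$ on $\operatorname{supp}\nu$. Then $W\equiv0$.*

*Proof.* Constants here may depend on $W$ and $a$. The field $W$ is bounded. Testing the first identity against $\rho_R(\cdot-y)$ gives

$$
\Big|\int\rho_R(\cdot-y)\,d\nu-a\Big|\le CR^{1-2s}.
$$

Hence $\operatorname{supp}\nu$ meets every ball of some fixed radius $R_0$.

Let $B$ be any ball of radius $R_1>R_0$. Each point of $B$ is within $2R_0$ of $B\cap\operatorname{supp}\nu$. A polynomial $P$ of degree less than $s$ satisfies $\sup_B|\nabla P|\le CR_1^{-1}\sup_B|P|$. Fixing $R_1$ large, we obtain

$$
\sup_B|P|\le2\sup_{B\cap\operatorname{supp}\nu}|P|.
$$

Apply this to the Bramble–Hilbert polynomial of each component of $W$. Since $W=0$ on $\operatorname{supp}\nu$, the right side is at most $2\sup_B|W-P|\le C\|\nabla^sW\|_{L^2(B)}$. Therefore

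$$
\|W\|_{H^s(B)}\le C\|\nabla^sW\|_{L^2(B)} . \tag{5.10}
$$

Let $\chi(y)=\exp\{-\eta(1+|y|^2)^{1/2}\}$ with $0<\eta\le1$. Square (5.10), multiply by the value of $\chi$ at the centre of $B$, and integrate over centres. This gives

$$
\sum_{k\le s}\int\chi|\nabla^kW|^2\le C\int\chi|\nabla^sW|^2<\infty ,
$$

with $C$ independent of $\eta$. Now test the second identity in (5.9) against $\chi W$:

$$
0\ \ge\ -\int\chi\operatorname{div}W\,d\nu=\int\nabla^s(\chi W)\cdot\nabla^sW\ \ge\ (1-C\eta)\int\chi|\nabla^sW|^2 .
$$

Taking $\eta$ small shows that $\nabla^sW=0$. Then $W=0$ by (5.10). ∎

Next we magnify the design. Suppose $\lambda\ge\log(1/h)$. For $x_0\in\mathcal I$ and $0<r\le h$, put $\delta=r/h$ and

$$
W(y)=h^{2s}r^{1-2s}\,(\nabla\phi)(x_0+ry),\qquad\nu(A)=r^{-p}\mu(x_0+rA).
$$

Write $\tilde w$ and $\tilde\pi$ for $w$ and $\pi$ evaluated at $x_0+ry$. Then (2.3) and its gradient become

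$$
\nu-\tilde w=-\sum_{k=1}^s\binom sk\delta^{2s-2k}(-\Delta)^{k-1}\operatorname{div}W,\qquad(\delta^2-\Delta)^sW=\nabla(\nu-\tilde\pi). \tag{5.11}
$$

**Lemma 5.4.** *If $\sup|W|\le A$, then for all $y$,*

$$
\nu\{B(y,1)\}\le C_A\qquad\text{and}\qquad\|W\|_{H^s(B(y,1))}\le C_A .
$$

*Proof.* The function $\tilde w$ is bounded, by Lemma 5.2. Testing the first identity in (5.11) against translates of a fixed bump function gives the bound on $\nu$.

The operator $\mathcal R=(1-\Delta)^{-1}$ is convolution with a probability density, and $\mathcal R^s$ is convolution with $G$. Put

$$
Q=1-\{1-(1-\delta^2)\mathcal R\}^s.
$$

Applying $\mathcal R^s$ to the second identity in (5.11) gives $W=\nabla G*(\nu-\tilde\pi)+QW$. Hence

$$
W=\sum_{k=0}^{s-1}Q^k\,\nabla G*(\nu-\tilde\pi)+Q^sW .
$$

Now $Q$ is a polynomial in $\mathcal R$ with bounded coefficients and no constant term. Each $Q^k$ is therefore convolution with a measure of bounded total variation, and so preserves uniform bounds on local $H^s$ norms. Moreover, $Q^sW$ is the convolution of $G$ with a bounded function. The lemma follows from (5.2). ∎

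We now prove the key estimate: for suitable $h_0$, $C_0$ and $C$, condition (4.1) implies

$$
\sup|\nabla\phi|\le Ch^{-2s}n^{-(2s-1)/p}. \tag{5.12}
$$

Define $r>0$ by $\sup|\nabla\phi|=h^{-2s}r^{2s-1}$, so that (5.12) asserts that $nr^p$ is bounded. If the assertion is false, there is a sequence of stable designs along which

$$
h\to0,\qquad\lambda/\log(1/h)\to\infty,\qquad m:=nr^p\to\infty .
$$

By Lemma 5.2, $\delta^{2s-1}=h\sup|\nabla\phi|\to0$ and $\zeta\to0$. Magnify at scale $r$ about a point $x_0\in\mathcal I$ where $|\nabla\phi|$ is greatest. Then $\sup|W|=|W(0)|=1$.

By Lemma 5.4 we may pass to a subsequence along which:

- $W\to W_*$ weakly in $H^s_{\rm loc}$ and strongly in $C^1_{\rm loc}$;
- $\nu\to\nu_*$ vaguely;
- $x_0$ converges, so that $\tilde w$ and $\tilde\pi$ tend locally uniformly to the same constant $a>0$.

The limits inherit the bounds of Lemma 5.4, and by (5.11) they satisfy (5.9). By (5.5), $W_*=0$ on $\operatorname{supp}\nu_*$.

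It remains to check the sign condition. Let $y\in\operatorname{supp}\nu_*$, let $0<t<1$, and let $e$ be a unit vector. The mass $\nu\{B(y,t)\}$ is eventually bounded away from zero. Each design point, together with its images, contributes at most $C/m$ to that mass. Since $m\to\infty$, the ball eventually contains magnified images of $N_0$ design points with distinct indices. By Lemma 5.1, at one of them

$$
e^T\nabla W\,e\ge-C/m .
$$

Letting first $m\to\infty$ and then $t\to0$ gives $e^T\nabla W_*(y)e\ge0$. Hence $\operatorname{div}W_*\ge0$ on $\operatorname{supp}\nu_*$.

Lemma 5.3 now gives $W_*\equiv0$, contradicting $|W_*(0)|=1$. This proves (5.12).

### 5.5. *Proofs of Theorem 4.1 and Corollary 4.1*

Put $\varepsilon=n^{-1/p}$. We may assume that $h_0\le\frac13$ and $C_0\ge1$, so that $\varepsilon\le h$.

*Part* (ii). By Lemma 5.2, after decreasing $h_0$ and increasing $C_0$ we have $\zeta\le\frac12\inf\pi$. That lemma also gives the statement that $\zeta\to0$. Since $\phi$ has mean zero, $\zeta\le p^{1/2}\sup|\nabla\phi|$, and (5.12) gives the other bound on $\zeta$.

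For smooth, compactly supported $\psi$, (2.3), (5.12) and $\varepsilon\le h$ yield

$$
\Big|\int\psi\,d\mu-\int\psi w\Big|=\Big|\sum_{k=1}^s\binom skh^{2k}\int\nabla(-\Delta)^{k-1}\psi\cdot\nabla\phi\Big|\le C\sum_{k=1}^s\varepsilon^{2k-1}\int|\nabla^{2k-1}\psi| .
$$

By mollifying an erosion and an enlargement of $A$, choose smooth functions with $0\le\psi_-\le1_{\operatorname{int}A}\le1_A\le\psi_+\le1$. We may arrange that they agree with $1_A$ at distance more than $\varepsilon$ from $\partial A$, and that $|\nabla^k\psi_\pm|\le C\varepsilon^{-k}$ for $k<2s$. Then

$$
\int\psi_-\,d\mu\le N(A)/n\le\int\psi_+\,d\mu ,
$$

and the inequality in (ii) follows.

*Part* (i). Apply (ii) to $A=B(x,b)\cap\mathcal I$. Here $|A|\ge cb^p$, and for $b\ge\varepsilon$ the boundary term is at most $C\varepsilon b^{p-1}$. Since $\zeta\le\frac12\inf\pi$, part (i) holds once $b/\varepsilon$ is large enough.

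*Part* (iii). By (5.12), Lemma 5.4 applies with $r=\varepsilon$. It gives

$$
h^{2k}\int_{\mathcal I}|\nabla^k\phi|^2\le C(\varepsilon/h)^{4s-2k}\le C\lambda^{-2s/p},\qquad 1\le k\le s.
$$

Hence $D\le\zeta+C\lambda^{-s/p}$.

For the lower bound, divide $\mathcal I$ into $\lceil(2n)^{1/p}\rceil^p$ equal cubes. For any design, at least half of them have no design point in their interior. Let $\psi$ be the sum of rescaled copies of a fixed nonnegative bump function, one in each such cube. Then $\psi$ vanishes on the design, $\int_{\mathcal I}\psi\pi\ge c$ and $\|\psi\|\le C\lambda^{s/p}$. ∎

*The corollary.* Put $z_i=(X_i-x)/b$, and let $P$ be a polynomial of degree at most $d$ whose coefficient vector has unit length. The set $\{z\in B(0,\frac12):x+bz\in\mathcal I\}$ contains a cube of fixed size. By equivalence of norms on polynomials, $|P|\ge c$ on some ball of radius $c$ inside that cube. If $b/\varepsilon$ is large enough, part (i) gives

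$$
\sum_iL(z_i)P(z_i)^2\ge cnb^p .
$$

The local design matrix therefore has least eigenvalue at least $cnb^p$, and so $|\ell_i(x)|\le C(nb^p)^{-1}$. By (i), at most $Cnb^p$ weights are nonzero. This proves both bounds on the weights. The risk bound follows from them, from Taylor's theorem, and from the fact that the estimator reproduces polynomials of degree $d$. ∎

### 5.6. *Proof of Theorem 4.2*

*Step 1: regularity of $T$.* In Steps 1 and 2, constants depend only on $p$ and $s$. The diagonal term gives $\hat f_j\ge K(0)/\lambda$. Splitting the next integral at $|X_j-y|=Ch\log(2n)$, and using (5.1) for the distant part, we find that

$$
\int(1+|X_j-y|/h)\,K_h(X_j-y)\,\mu(dy)\le C\log(2n)\,\hat f_j. \tag{5.13}
$$

Also $|\nabla G_h*\pi|\le\operatorname{Lip}(\pi)$ and $|\nabla^2G_h*\pi|\le Ch^{-1}\operatorname{Lip}(\pi)$. It follows that $|S_j|\le C\Lambda h$.

Give $(\mathbb R^p)^n$ the norm $\max_j|X_j|$. By (5.1), $\log\hat f_j$ is $(2/h)$-Lipschitz. By (5.1) and (5.13), the derivative of the integral in (2.2) is at most $C\Lambda\hat f_j$. Hence $S=(S_1,\dots,S_n)$ is $C\Lambda$-Lipschitz.

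Choose $c_0$ so that $\gamma S$ is $\frac12$-Lipschitz and $|\gamma S_j|\le h$. Then $T$ is a bi-Lipschitz bijection of $(\mathbb R^p)^n$.

When $X_j$ lies on a face of $\mathcal I$, the component of $S_j$ normal to that face vanishes, because $\phi$ is even across it. A step therefore changes the distance from $X_j$ to each face by at most half its value. Thus $T$ maps $\mathcal I^n$ into itself.

*Step 2: descent.* Put $a_j=\gamma S_j$ and $F=(nh^2)^{-1}\sum_j\hat f_j|a_j|^2$. By (2.3), the derivative of $E$ in the direction $a$ is $-F/(\kappa\gamma)$.

Up to an additive constant,

$$
E=\frac1{2n^2}\sum_{i,j,\tau}G_h(X_i-\tau X_j)-\frac1n\sum_j(G_h*\pi)(X_j).
$$

Along the segment from $X$ to $TX$, each $\hat f_j$ changes by at most a bounded factor. By (5.1), (5.13) and the bound on $\nabla^2G_h*\pi$, the second derivative of $E$ along that segment is at most $C\Lambda F$. For small $c_0$ it follows that

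$$
E(TX)\le E(X)-F/(2\kappa\gamma).
$$

*Step 3: convergence.* Now fix $n$, $h$ and $\gamma$, and let constants depend on them. The $\hat f_j$ are bounded above and below, and $\nabla E$ is Lipschitz. Therefore

$$
E(X)-E(TX)\ge c|TX-X|^2,\qquad|\nabla E(TX)|\le C|TX-X| .
$$

A bounded sequence satisfying these two inequalities converges to a stationary point, provided that $E$ satisfies the Kurdyka–Łojasiewicz inequality at a cluster point [Attouch, Bolte and Svaiter (2013), Theorem 2.9]. That inequality holds for $C^1$ functions definable in an o-minimal structure [Kurdyka (1998)]. The structure generated by the exponential function and the restricted analytic functions is o-minimal [van den Dries and Miller (1994)].

Here $G(x)$ has the form $g_1(|x|^2)+g_2(|x|^2)|x|$ for odd $p$, and $g_1(|x|^2)+g_2(|x|^2)\log|x|$ for even $p$, with $g_1$ and $g_2$ entire. On a bounded box, $E$ is a finite sum of such terms plus an analytic function. Indeed, $G_h*\pi$ is analytic by (C$_2$), and the sum over distant images converges uniformly on a complex neighbourhood of the box. Hence $E$ is definable on the box, and the iterates converge.

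*Step 4: avoidance of unstable designs.* We follow the method of Lee et al. (2019), giving the details because $T$ may be only Lipschitz. Write $TX=X-\mathsf P(X)\nabla E(X)$, where $\mathsf P$ is a positive diagonal matrix that depends on $X$ in a Lipschitz manner.

Let $X^*$ be stationary but not stable, and put $\mathsf A=I-\mathsf P(X^*)\nabla^2E(X^*)$. Since $\nabla E(X^*)=0$ and $E\in C^2$, the map $T-\mathsf A$ has arbitrarily small Lipschitz constant on a small enough closed ball $B^*$ about $X^*$.

The matrix $\mathsf A$ is self-adjoint for the inner product defined by $\mathsf P(X^*)^{-1}$, which we now use. Its eigenvalues lie in $[\frac12,\frac32]$, and at least one exceeds 1. Let $U$ be the span of the eigenvectors whose eigenvalues exceed 1, and let $1+5\eta$ be the least of those eigenvalues. Choose $B^*$ so that the Lipschitz constant above is at most $\eta$.

Suppose two points of $B^*$ differ by $z=z_U+z_\perp$, with $|z_U|\ge|z_\perp|$. Their images under $T$ differ by a vector $z'$ with

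$$
|z_U'|\ge(1+3\eta)|z_U|,\qquad|z'_\perp|\le(1+2\eta)|z_U| .
$$

Thus the inequality $|z_U|\ge|z_\perp|$ persists and $|z_U|$ grows geometrically. Unless $z=0$, the two orbits cannot both remain in $B^*$. The closed set of points whose orbits remain in $B^*$ therefore meets each translate of $U$ at most once. By Fubini's theorem it is null.

The interiors of countably many such balls cover all unstable stationary points. An orbit that converges to one of those points eventually enters one of the corresponding null sets. Since $T^{-1}$ is Lipschitz, the starting points of such orbits form a null set. ∎

### 5.7. *Proof of Proposition 3.1*

Let $\bar u=\int_0^1uK/\int_0^1K$, so that $0<\bar u\le\frac12$. The function $J$ is nonincreasing. It vanishes at $\bar u$, is positive for $t<\bar u$, and equals 1 for $t\le0$. Hence $0<\theta\le\frac12$, and

$$
t+J(t)\ge\theta\qquad\text{for }-\tfrac12\le t\le1. \tag{5.14}
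$$

The largest spacing in any fixed subinterval of the support is $\{1+o_p(1)\}(\log n)/(nf)$; see Janson (1987). Each step moves a point by less than $h$, which proves the last assertion of the proposition.

For the other assertion, measure lengths in units of $h$. We may assume that all spacings are at most $C$.

The $\widetilde X_i$ are almost surely distinct. To see this, fix which pairs of points are within distance 1. Then $\widetilde X_i-\widetilde X_j$ is a rational function of the design. It is not identically zero, since the coefficient of $X_i$ in its linear part at the origin is at least 1.

Suppose that $\hat g_{\mathrm{LL},1}(x)$ is undefined. Then $(x-1,x+1)$ contains at most one sharpened point. Let $X_i$ be the largest design point with $\widetilde X_i\le x-1$. One of the next two design points, say $X_j$, has $\widetilde X_j\ge x+1$.

Since $K$ is log-concave, its translates have monotone likelihood ratio, and so $\widehat X_i\le\widehat X_j$. By (2.1), $X_j-X_i\ge1$. Put $t_i=X_i-\widehat X_i$ and $t_j=\widehat X_j-X_j$. At most one point lies between $X_i$ and $X_j$, and its weight is at most $K(0)$. Hence $t_i,t_j\in[-\frac12,1]$. Moreover,

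$$
X_j-X_i\ge2+t_i+t_j .
$$

Round $t_i$ and $t_j$ up to points $t$ and $t'$ of a fixed grid of mesh $\eta$ in $[-\frac12,1]$. The inequality $t_i\le t$ implies that

$$
\sum_{k:\,0<X_i-X_k<1}K(X_i-X_k)\{t-(X_i-X_k)\}\ge-C,
$$

and a similar inequality, with $t'$, holds to the right of $X_j$.

Fix the indices and positions of $X_i$, $X_j$ and the intermediate point, if there is one. The other points must avoid $(X_i,X_j)$ and satisfy these two inequalities. The three requirements concern disjoint intervals. Apply the exponential Markov inequality, choosing values of $v$ that come within $\eta$ of the suprema defining $J(t)$ and $J(t')$. By (5.14), the probability of meeting all three requirements is at most

$$
C_\eta\exp\big[-\{1+o(1)\}\,\alpha\log n\,\{X_j-X_i+J(t)+J(t')-2\eta\}\big]\le n^{-\alpha(2+2\theta-4\eta)+o(1)} .
$$

The expected number of pairs and triples of design points within distance $C$ of one another is $O(n\log^2n)$. Summing over these and over the grid, we see that the probability of failure tends to zero if $\alpha(2+2\theta)>1$ and $\eta$ is small. ∎
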